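# The Continuous Limit of Chambolle's Algorithm for Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the evolution followed by the iterates of Chambolle's semi-implicit algorithm, on a $d$-dimensional cube and with step $\tau\le 1/(4d)$, as the pixel size $h$ tends to zero. It is a nonlinear diffusion with memory. For every bounded image it has a unique regular solution up to a maximal time. Before that time it preserves concave moduli of continuity, and the iterates converge to it. For Lipschitz images the error is $O(h)$ on bounded time intervals. The maximal time is infinite for all images with a given concave modulus $\omega$, and all regularization parameters, if and only if $\int_0^1 dr/\omega(r)=\infty$. In that case we also obtain the asymptotic number of iterations needed to reach a fixed accuracy in the dual energy.

**Keywords:** total variation, dual algorithm, continuous limit, modulus of continuity, Osgood condition, blow-up

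## 1. Introduction

The denoising model of Rudin, Osher and Fatemi [10] is often solved with the dual iteration of Chambolle [4]. Two limits are discussed in [4]. On a fixed grid the iterates converge to the discrete minimizer, and on finer and finer grids the discrete minimizers approach the continuous one. We ask about the iterates themselves: *if the algorithm is run on the same image at higher and higher resolution, does the sequence of intermediate images have a limit?*

Formally, $n$ iterations correspond to the time $t=n\tau h^2$ in the system

$$\lambda\,\partial_t z=\nabla u-|\nabla u|\,z,\qquad u=g+\lambda\operatorname{div}z,\qquad z(0)=0, \tag{1}$$

where $g$ is the image and $z$ has zero normal component on the boundary. Thus $\partial_tu=\operatorname{div}(\nabla u-|\nabla u|z)$. At $t=0$ this is the heat equation. Later the coefficient $z$ depends on the whole history of $\nabla u$, and parabolicity degenerates as $|z|\to1$.

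We show that (1) obeys a maximum principle for the differences $u(x)-u(y)$, which requires no regularity of $z$. This gives existence and uniqueness, up to a maximal time $T^*$, of solutions whose gradient is $O(t^{-1/2})$ (Section 3). The algorithm converges to this solution before $T^*$ (Section 4). When $T^*=\infty$, the convergence of the images is uniform in the iteration number (Section 5). Osgood's condition is the exact continuity requirement that guarantees $T^*=\infty$ (Section 6). Lipschitz and log-Lipschitz images never blow up, whereas some images in each Hölder class $C^\alpha$, $\alpha<1$, do when $\lambda$ is small. We make no claim about times beyond $T^*$.

The closest work we know of is Goldman's study [6] of the continuous Arrow–Hurwicz method. That is a different, hyperbolic system, which is treated with maximal monotone operators. The speed of Chambolle's iteration on a grid is examined in [5]. The iteration is already presented as a time-stepping scheme in [4], but we know of no earlier existence or approximation theorem for (1).

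## 2. Notations and Preliminary Remarks

Let $\Omega=(0,1)^d$, let $\lambda>0$, and let $g\in L^\infty(\Omega)$ be nonconstant, with oscillation $A=\sup g-\inf g$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2$, and $J$ for the total variation on $\Omega$. The denoised image $u^*$ is the minimizer of $\|u-g\|^2/(2\lambda)+J(u)$.

We divide $\Omega$ into pixels $Q_i$ of side $h=1/N$ and center $x_i$. Grid functions are regarded as piecewise constant functions, and $g_h$ consists of the pixel means of $g$. The $j$-th component of $\nabla_h$ is the forward difference quotient in direction $j$, set to zero on the last layer of pixels. With $\operatorname{div}_h=-\nabla_h^*$ we have $\|\operatorname{div}_hy\|^2\le4dh^{-2}\|y\|^2$. We fix $0<\tau\le1/(4d)$, which for $d=2$ is the condition of [4], and put $k=\tau h^2$ and $t_n=nk$. Then

$$k\,\|\operatorname{div}_hy\|^2\le\|y\|^2. \tag{2}$$

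The algorithm starts from $z^0=0$ and reads

$$\lambda\,\frac{z^{n+1}-z^n}{k}=\nabla_hu^n-|\nabla_hu^n|\,z^{n+1},\qquad u^n=g_h+\lambda\operatorname{div}_hz^n. \tag{3}$$

This is formula (9) of [4], with $p^n=-z^n$ and with the parameter $N\lambda$ in pixel units. By induction $|z^n|\le1$. Dividing $u$ and $g$ by $\lambda$ reduces (1) and (3) to the case $\lambda=1$, without changing $z$ or $t$. **All proofs are written for $\lambda=1$.**

A *modulus* is a concave nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. A function $f$ *has modulus* $\omega$ if $|f(x)-f(y)|\le\omega(|x-y|)$ for a.e. $x,y$. We allow $\omega(0^+)>0$, so $g$ always has the constant modulus $A$. We extend $g$ by even reflections to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$. This preserves its moduli.

We shall need to restart (1) from a field $z_0$ with $\|z_0\|_\infty<1$ and $u_0=g+\operatorname{div}z_0\in L^\infty$. A *regular solution*, or simply *solution*, on $[0,T]$ is a pair $(u,z)$ on $\mathbb T$ such that

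- $u\in C([0,T];L^2)\cap L^2(0,T;H^1)$, and $z$ and $\sqrt t\,\nabla u$ are bounded;
- $u(t)=g+\operatorname{div}z(t)$ and $z(t)=z_0+\int_0^tF\,ds$, where $F=\nabla u-|\nabla u|z$.

Unless stated otherwise, $z_0=0$. We have $\partial_tu=\operatorname{div}F$ in $L^2(0,T;H^{-1})$. Solving the linear equation for $z$ at each point gives

$$1-|z(t,x)|\ \ge\ (1-|z_0(x)|)\exp\Big(-\int_0^t|\nabla u(s,x)|\,ds\Big). \tag{4}$$

In particular, $|z|$ is bounded away from $1$ on $[0,T]$.

Once uniqueness is proved, the solution inherits the reflection symmetries of $g$. Then $u$ is even, and the component $z_j$ is odd, across the hyperplanes $x_j=0$ and $x_j=1$. This is how the boundary condition is understood.

## 3. The Flow

Expanding the divergence in $\partial_tu=\operatorname{div}F$ produces one derivative of $z$, namely $\operatorname{div}z=u-g$. Formally, therefore,

$$\partial_tu=\Delta u-D^2u\,\frac{\nabla u}{|\nabla u|}\cdot z+|\nabla u|\,(g-u).$$

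On directions tangent to a level set of $u$, the diffusion matrix of this equation is the identity, whatever $z$ may be. This is the reason for the following result.

**Theorem 3.1.** *Let $g\in L^\infty(\Omega)$ have modulus $\omega$. Then* (1) *has a unique regular solution on a maximal interval $[0,T^*)$, and:*

(a) *for every $t<T^*$, $u(t)$ has modulus $\omega$ and takes its values in $[\inf g,\sup g]$;*

(b) *if $T^*<\infty$, then $\|z(t)\|_\infty\to1$ as $t\to T^*$, and $\int_0^{T^*}\|\nabla u\|_\infty\,dt=\infty$;*

(c) $\displaystyle T^*\ge\frac\lambda{12}\int_0^{\lambda/(200A)}\frac{dr}{\omega(r)}$. *In particular, $T^*\ge\lambda^2/(2400A^2)$.*

We need three lemmas. In this section norms are taken on $\mathbb T$.

**Lemma 3.2.** *Let $(u,z)$ and $(\tilde u,\tilde z)$ be solutions on $[0,T]$, possibly for different images, with $|\tilde z|\le\theta<1$ and $\|\nabla u(t)\|_\infty\le L(t)$. Assume either that $L$ is constant, or that $L(t)=\Lambda/\sqrt t$ and $\tilde z_0=z_0$. Put $E=\|\tilde u-u\|^2+L\|\tilde z-z\|^2$. Then*

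$$E(t)+(1-\theta)\int_0^t\|\nabla\tilde u-\nabla u\|^2ds\le E(0^+)\exp\Big(\frac9{1-\theta}\int_0^tL\,ds\Big).$$

*In particular, solutions are unique.*

**Proof:** Let $e=\nabla\tilde u-\nabla u$ and $r=\tilde z-z$. Then $\partial_tr=e-s\tilde z-|\nabla u|r$, where $s=|\nabla\tilde u|-|\nabla u|$ satisfies $|s|\le|e|$. Hence

$$\frac d{dt}\|\tilde u-u\|^2=-2\langle e,\partial_tr\rangle\le-2(1-\theta)\|e\|^2+2L\|e\|\|r\|,\qquad\frac d{dt}\|r\|^2\le4\|e\|\|r\|.$$

Since $L$ is nonincreasing, Young's inequality gives $E'+(1-\theta)\|e\|^2\le9LE/(1-\theta)$, and Gronwall's lemma applies. In the second case $\|r(t)\|=O(\sqrt t)$, so $E(0^+)=\|\tilde u_0-u_0\|^2$. This proves uniqueness. □

For $\delta>0$ we write $[\xi]=(\delta^2+|\xi|^2)^{1/2}$. Given a vector field $\zeta$, we set

$$\mathcal L_\zeta v=\Delta v-D^2v\,\frac{\nabla v}{[\nabla v]}\cdot\zeta .$$

**Lemma 3.3.** *Let $v$ be smooth on $\mathbb T$, and let $|\zeta|\le1-\mu$ with $\mu>0$. Let $\varphi\in C^2([0,\infty))$ be a modulus that $v$ does not have. Then there are $x,y\in\mathbb R^d$, with $r=|x-y|>0$, such that*

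$$v(x)-v(y)>\varphi(r),\qquad|\nabla v(x)|=|\nabla v(y)|=\varphi'(r),\qquad\mathcal L_\zeta v(x)-\mathcal L_\zeta v(y)\le2\mu\varphi''(r).$$

**Proof:** As $v$ is periodic and $\varphi$ is nondecreasing, $v(x)-v(y)-\varphi(|x-y|)$ attains its maximum. The maximum is positive, so $x\ne y$. With $\nu=(x-y)/r$ we have $\nabla v(x)=\nabla v(y)=\varphi'(r)\nu$. Let $X=D^2v(x)$ and $Y=D^2v(y)$. The second variation in a direction $(p,q)$ with $p-q=s\nu$ gives

$$Xp\cdot p-Yq\cdot q\le s^2\varphi''(r)\le0. \tag{5}$$

Complete $\nu$ to an orthonormal basis with $\nu_1,\dots,\nu_{d-1}$. Let $\beta=\varphi'(r)\zeta/[\varphi'(r)]$, with coordinates $\beta_0=\beta\cdot\nu$ and $\beta_j=\beta\cdot\nu_j$. At the point $x$,

$$\mathcal L_\zeta v=\operatorname{tr}X-X\nu\cdot\beta=\sum_{j=1}^{d-1}X\big(\nu_j-\tfrac12\beta_j\nu\big)\cdot\big(\nu_j-\tfrac12\beta_j\nu\big)+c\,X\nu\cdot\nu,$$

where $c=1-\beta_0-(|\beta|^2-\beta_0^2)/4$. For fixed $|\beta|$, this expression decreases with $\beta_0\in[-|\beta|,|\beta|]$. Hence $c\ge1-|\beta|\ge\mu$. The same decomposition holds at $y$.

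The $j$-th vectors in the two sums differ by a multiple of $\nu$, so by (5) the difference of the sums is nonpositive. Taking $(p,q)=(\nu,0)$ and $(0,\nu)$ in (5) gives $X\nu\cdot\nu\le\varphi''(r)$ and $-Y\nu\cdot\nu\le\varphi''(r)$. The remaining terms are thus at most $(c(x)+c(y))\varphi''(r)\le2\mu\varphi''(r)$. □

**Lemma 3.4.** *Suppose that $g$ and $u_0=g+\operatorname{div}z_0$ have modulus $\omega$ and values in a compact interval $I$. Suppose also that $\|z_0\|_\infty\le1-2\mu$ and $R\,\omega(R)\le\mu/200$, where $\mu,R>0$. Then there is a solution on $[0,T]$, $T=R/(12\omega(R))$, with $|z|\le1-\mu$. Moreover, $u(t)$ has values in $I$ and has every modulus common to $g$ and $u_0$.*

**Proof:** *Step 1: an implicit scheme.* Let $\delta$ be small, with $T/\delta$ an integer. Let $g_\delta,\zeta^0,v^0$ be the convolutions of $g,z_0,u_0$ with a radially nonincreasing mollifier of width $\delta$. We define

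$$\zeta^{n+1}=\zeta^n+\delta\big(\nabla v^{n+1}-[\nabla v^{n+1}]\zeta^n\big),\qquad v^{n+1}=g_\delta+\operatorname{div}\zeta^{n+1}. \tag{6}$$

Thus $v=v^{n+1}$ must solve

$$v-\delta\operatorname{div}\big(\nabla v-[\nabla v]\zeta^n\big)=v^n. \tag{7}$$

Suppose that $\zeta^n$ is smooth and $|\zeta^n|\le1-\mu$. The operator in (7) is then Lipschitz and strongly monotone from $H^1$ to $H^{-1}$, so there is a unique solution.

This solution is smooth, by the following classical result [8, Chapter 4]. Let $\mathbf a(x,\xi)$ and $f$ be smooth, let $\partial_\xi\mathbf a$ be bounded and uniformly positive definite, and let $|\mathbf a|+|\partial_x\mathbf a|\le C(1+|\xi|)$. Then every $H^1$ solution of $v-\operatorname{div}\mathbf a(x,\nabla v)=f$ is smooth.

Since $\operatorname{div}\zeta^n=v^n-g_\delta$, equation (7) can be written

$$v=\delta\mathcal L_{\zeta^n}v+(1-\gamma)v^n+\gamma g_\delta,\qquad\gamma=\delta[\nabla v]. \tag{8}$$

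Evaluating (8) at the extrema of $v$ shows that $v$ has values in $I$ if $v^n$ does. If $v$ does not have the $C^2$ modulus $\varphi$, Lemma 3.3 provides points where

$$\varphi(r)<v(x)-v(y)\le2\delta\mu\varphi''(r)+(1-\gamma)\big(v^n(x)-v^n(y)\big)+\gamma\big(g_\delta(x)-g_\delta(y)\big). \tag{9}$$

Here $\gamma=\delta[\varphi'(r)]$ takes the same value at $x$ and $y$. It follows that $v$ inherits from $v^n$ and $g_\delta$ every affine modulus $b+cr$ with $\delta[c]\le1$.

*Step 2: smoothing.* Put $a=\omega(R)$. By concavity $\omega(r)\le a+ar/R$, and by Step 1 this affine modulus is preserved as long as the scheme is defined. Let

$$\rho_n=\min\big\{R,\sqrt{\mu n\delta/8}\big\},\qquad\varphi_n(r)=\frac{ar}R+\frac{2ar}{r+\rho_n}.$$

For $n\ge1$ we have $\varphi_n'\le3a/\rho_n$, and we set $\gamma_n=\delta(\delta+3a/\rho_n)$. Summing separately over $\rho_n=R$ and $\rho_n<R$ gives, for small $\delta$,

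$$\sum_{1\le n\le T/\delta}\gamma_n\le\delta T+\frac{3aT}R+\frac{48aR}\mu\le\delta T+0.49\le\frac12.$$

We claim that, for $n\le T/\delta$, the function $v^n$ has modulus $\varphi_n$ and

$$1-|\zeta^n|\ge2\mu\prod_{j=1}^n(1-\gamma_j)\ge\mu.$$

This holds for $n=0$. Assume it for $n$, and suppose that $v^{n+1}$ does not have the modulus $\varphi=\varphi_{n+1}$. Write $\rho=\rho_{n+1}$. For $r\ge\rho$ we have $\varphi(r)\ge a+ar/R$, so the distance $r$ in (9) is less than $\rho$. As $\varphi_n(r)\ge ar/R$, inequality (9) implies

$$0<2\delta\mu\varphi''(r)+\varphi_n(r)-\varphi(r)+a\gamma_{n+1}.$$

For $r<\rho$ we have

$$\varphi''(r)\le-\frac a{2\rho^2},\qquad\varphi_n(r)-\varphi(r)\le\frac{2a(\rho^2-\rho_n^2)}{\rho^2}\le\frac{a\mu\delta}{4\rho^2},\qquad\gamma_{n+1}\le\frac{\delta(\delta R^2+3aR)}{\rho^2}.$$

We obtain $0<-3\mu/4+\delta R^2+3\mu/200$, which is false for small $\delta$. Hence $v^{n+1}$ has modulus $\varphi_{n+1}$, and $\gamma\le\gamma_{n+1}$ everywhere. By (6), $|\zeta^{n+1}|\le(1-\gamma)|\zeta^n|+\gamma$, which completes the induction. In particular,

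$$\|\nabla v^n\|_\infty\le C/\sqrt{n\delta}. \tag{10}$$

*Step 3: the limit.* Multiplying (7) by $v$ and using $[\xi]\,|\xi|\le|\xi|^2+\delta^2$, we get $\sum_{n\ge1}\delta\|\nabla v^n\|^2\le C$. Next we multiply (8) by $-\Delta v$. Since $|\mathcal L_{\zeta^n}v-\Delta v|\le(1-\mu)|D^2v|$, and $\|D^2v\|=\|\Delta v\|$ on the torus,

$$\|\nabla v\|^2-\|\nabla v^n\|^2+\delta\mu\|D^2v\|^2\le C\delta\big(1+\|\nabla v\|^2\big).$$

Together with (8) and (10), this bounds the piecewise affine interpolants of $(v^n)$ in $L^2(s,T;H^2)\cap H^1(s,T;L^2)$, for each $s>0$. By the Aubin–Lions lemma, a subsequence converges to some $u$ in $L^2(s,T;H^1)$ for all $s>0$. The piecewise constant interpolants, equal to $v^{n+1}$ on $(n\delta,(n+1)\delta]$, converge in the same sense. By (10), their gradients converge in $L^1((0,T)\times\mathbb T)$.

We may assume that the interpolants of $(\zeta^n)$ converge weakly-$*$ to some $z$. This suffices to pass to the limit in (6), which is linear in $\zeta$. The limit satisfies $u\in L^2(0,T;H^1)$ and $\partial_tu\in L^2(0,T;H^{-1})$, so $u\in C([0,T];L^2)$. The bounds pass to the limit. Finally, every modulus is an infimum of affine ones, and each of these is preserved once $\delta$ is small. □

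**Proof of Theorem 3.1:** Lemmas 3.2 and 3.4 give a unique maximal solution. The properties in (a) are closed under $L^2$ limits. If they hold at $t_0<T^*$, they hold slightly beyond $t_0$, by (4), Lemma 3.4 and uniqueness. This proves (a).

Now restart at any $t_0<T^*$, with the constant modulus $A$, with $2\mu=1-\|z(t_0)\|_\infty$ and with $R=\mu/(200A)$. The new solution agrees with the old one where both exist, so the two can be joined. Hence $T^*-t_0\ge\mu/(2400A^2)$. With (4), this proves (b).

For (c) we may replace $\omega$ by $\min\{\omega,A\}$. Let

$$\mu_j=2^{-j-1},\qquad R_j=\frac{\mu_j}{200A},\qquad s_0=0,\qquad s_{j+1}=s_j+\frac{R_j}{12\,\omega(R_j)}.$$

By induction, Lemma 3.4 and (b) give $s_j<T^*$ and $\|z(s_j)\|_\infty\le1-2\mu_j$. It remains to sum the inequalities $R_j/\omega(R_j)\ge\int_{R_j}^{2R_j}dr/\omega(r)$. □

*Remark.* That the minimizer $u^*$ inherits the modulus of $g$ on convex domains is due to Caselles, Chambolle and Novaga [3], and to Mercier [9] in all dimensions. Statement (a) shows that, on a cube, this holds along the flow as well. The comparison of two points with a concave barrier is a known method; see Ishii and Lions [7] and Andrews and Clutterbuck [1]. What is particular to (1) is that the method applies although $z(x)$ and $z(y)$ are unrelated. We also note that the first equation of (1) has the form of the Armstrong–Frederick hardening law [2], with $\nabla u$ in place of the plastic strain rate.

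## 4. Convergence of the Algorithm

From now on norms are taken on $\Omega$.

**Theorem 4.1.** *Let $g\in L^\infty(\Omega)$, $0<\tau\le1/(4d)$ and $T<T^*$. Then*

$$\max_{t_n\le T}\big(\|u^n-u(t_n)\|+\|z^n-z(t_n)\|\big)\to0\qquad\text{as }h\to0.$$

*If $g$ is Lipschitz, then $T^*=\infty$, and this maximum is $O(h)$ for each fixed $T$.*

We cannot simply repeat the proof of Lemma 3.2, since we have no bound keeping $|z^n|$ away from $1$ uniformly in $h$. The next inequality replaces it. Where $|z^n|$ is close to $1$, it draws dissipation from the equation for $z$.

**Lemma 4.2.** *Let $0<\sigma\le1/2$, $L>0$ and $K=6L/\sigma$. Let $y,Z,\xi,e,\varepsilon\in\mathbb R^d$ satisfy $|y|\le1$, $|Z|\le1-2\sigma$ and $|\xi|,|\varepsilon|\le L$. Put $r=y-Z$, $s=|\xi+e|-|\xi|$ and $b=|\xi|r+\varepsilon$. Then*

$$|sy+b|^2-|e|^2-2K\,r\cdot(sy+b)\le C_\sigma\big(L^2|r|^2+|\varepsilon|^2\big).$$

**Proof:** Since $|s|\le|e|$, the left side is at most $P+|b|^2+2K|r||b|$, where

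$$P=-(1-|y|^2)|e|^2+2|e||b|-2Ks\,r\cdot y.$$

As $|b|\le L|r|+|\varepsilon|$, it suffices to bound $P$. If $|y|\le1-\sigma$, then

$$P\le-\sigma|e|^2+2|e|(|b|+K|r|)\le(|b|+K|r|)^2/\sigma.$$

If $|y|>1-\sigma$, then $|r|\ge\sigma$ and $\sigma/2\le r\cdot y\le2$. Also $s\ge|e|-2L$ and $|b|\le3L$. Hence

$$P\le6L|e|-K\sigma|e|+8KL=48L^2/\sigma\le48L^2|r|^2/\sigma^3.\qquad\square$$

**Proof of Theorem 4.1:** Fix $T'\in(T,T^*)$, and take $h$ so small that $T+4k\le T'$. On $(0,T']$ we have $|z|\le\theta<1$ and $|\nabla u|\le\Lambda/\sqrt t$. Constants below do not depend on $h$ or $n$.

*Step 1: sampling the solution.* Let $\eta$ be a radial mollifier of width $Mh$, with $M$ to be chosen, and set

$$\bar u(t)=\frac1k\int_t^{t+k}\eta*u\,ds,\qquad\bar z(t)=\frac1k\int_t^{t+k}\eta*z\,ds.$$

Let $U^n$ and $\bar g_h$ consist of the pixel means of $\bar u(t_n)$ and $\eta*g$. As in Raviart–Thomas interpolation, let the $j$-th component of $Z^n$ on $Q_i$ be the mean of $\bar z_j(t_n)$ over the upper face of $Q_i$ in direction $j$. Since $\bar z_j$ vanishes on $x_j=0$ and $x_j=1$, the divergence theorem gives

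$$U^n=\bar g_h+\operatorname{div}_hZ^n.$$

We have $|\bar z|\le\theta$ and $|\nabla\bar z|\le C_d/(Mh)$. We can therefore fix $M$ so large that $|Z^n|\le1-2\sigma$, with $\sigma=(1-\theta)/4$.

*Step 2: consistency.* Put $\xi^n=\nabla_hU^n$ and $F^n=(Z^{n+1}-Z^n)/k$, and define $\varepsilon^n$ by

$$F^n=\xi^n-|\xi^n|Z^{n+1}+\varepsilon^n. \tag{11}$$

On $Q_i$, each component of $\xi^n$, $Z^{n+1}$, $F^n$ is an average of the same component of $\nabla u$, $z$, $F$, respectively. The averaging density is at most $C/(kh^d)$ and is supported in $[t_n,t_{n+2}]\times B(x_i,Ch)$. For $\xi^n$ this is true on the last layer of pixels too, because $u$ is even across the boundary. It follows that

$$|\xi^n|,\ |\varepsilon^n|\le L_n:=C/\sqrt{t_{n+1}}.$$

Regard these grid quantities as constant in time on $(t_n,t_{n+1})$. By Jensen's inequality, their space-time $L^2$ distances to $\nabla u$, $z$, $F$ are bounded by a constant times the largest $L^2$ increment of the corresponding function under shifts of at most $Ch$ in space and $2k$ in time. These distances therefore tend to zero. Moreover,

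$$|\varepsilon^n|\le|F^n-F|+2|\xi^n-\nabla u|+|\nabla u|\,|Z^{n+1}-z|. \tag{12}$$

Using dominated convergence for the last term, we get $\sum_{t_n\le T}k\|\varepsilon^n\|^2\to0$.

*Step 3: stability.* Let $w^n=u^n-U^n$ and $r^n=z^n-Z^n$, so that $w^n=g_h-\bar g_h+\operatorname{div}_hr^n$. We use the notation of Lemma 4.2 with

$$y=z^{n+1},\quad Z=Z^{n+1},\quad\xi=\xi^n,\quad e=\nabla_hw^n,\quad\varepsilon=\varepsilon^n,\quad L=L_n.$$

Subtracting (11) from (3) gives $f:=(r^{n+1}-r^n)/k=e-(sy+b)$. By (2),

$$\|w^{n+1}\|^2-\|w^n\|^2\le k\big(\|f\|^2-2\langle e,f\rangle\big)=k\big(\|sy+b\|^2-\|e\|^2\big).$$

We also have

$$\|r^{n+1}\|^2-\|r^n\|^2\le2k\langle r^{n+1},f\rangle=-2k\langle w^{n+1}-g_h+\bar g_h,w^n\rangle-2k\langle r^{n+1},sy+b\rangle.$$

Set $E_n=\|w^n\|^2+(6L_n/\sigma)\|r^n\|^2$. Since $L_{n+1}\le L_n\le\sqrt2L_{n+1}$, Lemma 4.2 yields

$$E_{n+1}-E_n\le CkL_n\big(E_n+E_{n+1}+\|g_h-\bar g_h\|^2\big)+Ck\|\varepsilon^n\|^2.$$

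Now $kL_n\le C\sqrt k$ and $\sum_{t_n\le T}kL_n\le C$. For small $h$, the discrete Gronwall lemma gives

$$\max_{t_n\le T}E_n\le C\Big(E_0+\|g_h-\bar g_h\|^2+\sum_{t_n\le T}k\|\varepsilon^n\|^2\Big). \tag{13}$$

Here $\|w^0\|\le\|g-\bar u(0)\|$ and $L_0\|r^0\|^2\le C\sqrt k\int_0^k\|F\|^2dt$. So the right side of (13) tends to zero. Since $u$ and $z$ belong to $C([0,T'];L^2)$, the sampling errors $\|U^n-u(t_n)\|$ and $\|Z^n-z(t_n)\|$ tend to zero uniformly in $n$. This proves the first assertion.

*Step 4: Lipschitz images.* By Theorem 3.1, $T^*=\infty$ and $|\nabla u|\le L:=\operatorname{Lip}g$. Thus $|z(s)|\le2Ls$, and

$$\|u(s)-g\|^2=-\langle\nabla u(s)-\nabla g,z(s)\rangle\le4L^2s.$$

Apply Lemma 3.2, with constant $L$, to the solution and its translate $(\tilde u,\tilde z)$ by $a\in\mathbb R^d$ in space and $s\in[0,1]$ in time. We obtain

$$\sup_{t\le T'}\big(\|\tilde u-u\|^2+\|\tilde z-z\|^2\big)+\int_0^{T'}\big(\|\nabla\tilde u-\nabla u\|^2+\|\tilde F-F\|^2\big)dt\le C(|a|^2+s).$$

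For $|a|\le Ch$ and $s\le2k$, the right side is $O(h^2)$. In view of (12), the right side of (13) and the squared sampling errors are all $O(h^2)$. □

## 5. Image Denoising

By [4], the discrete minimizer $u_h^*$ is the element of least norm in $S_h=\{g_h+\lambda\operatorname{div}_hy:|y|\le1\}$. The errors in the dual energy are

$$D_h^n=\tfrac12\|u^n\|^2-\tfrac12\|u_h^*\|^2,\qquad D(t)=\tfrac12\|u(t)\|^2-\tfrac12\|u^*\|^2.$$

When the flow is global, it describes the whole run of the algorithm.

**Theorem 5.1.** *Assume $T^*=\infty$ and $0<\tau\le1/(4d)$. Then, for all $t>0$,*

$$\tfrac12\|u(t)-u^*\|^2+\lambda\big(1-\|z(t)\|_\infty\big)J(u^*)\le D(t)\le\frac{2\lambda^2}t, \tag{14}$$

*and $\sup_{n\ge0}\|u^n-u(t_n)\|\to0$ as $h\to0$. For each $\epsilon\in(0,D(0))$ there is a unique time $T_\epsilon$ with $D(T_\epsilon)=\epsilon$. The first index $n$ with $D_h^n\le\epsilon$ satisfies*

$$n=\big(T_\epsilon/\tau+o(1)\big)N^2\qquad(N\to\infty).$$

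**Proof:** The Euler equation $g-u^*\in\partial J(u^*)$ says that $\langle g-u^*,v\rangle\le J(v)$ for all $v\in L^2$, with equality for $v=u^*$. We also have $\langle g-u,v\rangle\le\|z\|_\infty J(v)$. This follows by integration by parts for smooth $v$, and by approximation in general. The identity

$$D=\tfrac12\|u-u^*\|^2+\langle g-u^*,u^*\rangle-\langle g-u,u^*\rangle$$

then gives the first inequality of (14). Next,

$$D\le\langle u,u-u^*\rangle=\langle g-u^*,u\rangle-\langle g-u,u\rangle\le\int_\Omega\big(|\nabla u|-z\cdot\nabla u\big).$$

The last integrand lies between $0$ and $2|\nabla u|$. Since $|\Omega|=1$,

$$D'=-\int_\Omega|\nabla u|\big(|\nabla u|-z\cdot\nabla u\big)\le-\frac12\int_\Omega\big(|\nabla u|-z\cdot\nabla u\big)^2\le-\frac12D^2.$$

Hence $D(t)\le2/t$, and $D$ is strictly decreasing while it is positive.

For every $w\in S_h$ and every grid function $v_h$,

$$\tfrac12\|w-v_h\|^2\le\tfrac12\|w\|^2+\Big(\tfrac12\|v_h\|^2-\langle g_h,v_h\rangle+\int_\Omega|\nabla_hv_h|\Big). \tag{15}$$

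Sampling smooth approximations of $u^*$, we can choose $v_h\to u^*$ in $L^2$ with $\int_\Omega|\nabla_hv_h|\to J(u^*)$. The bracket in (15) then tends to $-\frac12\|u^*\|^2$.

As in [4], the norm $\|u^n\|$ is nonincreasing. Indeed, (2) and (3) give

$$\|u^{n+1}\|^2-\|u^n\|^2\le-k\int_\Omega|\nabla_hu^n|^2\big(1-|z^{n+1}|^2\big).$$

Fix $T$ and let $m=\lfloor T/k\rfloor$. If $w=u^n$ with $n\ge m$, or if $w=u_h^*$, then $\|w\|\le\|u^m\|$. By Theorem 4.1, $\|u^m\|\to\|u(T)\|$. So (15) gives, uniformly over these $w$,

$$\|w-u^*\|^2\le2D(T)+o(1)\le4/T+o(1).$$

Since $T$ is arbitrary, this estimate, (14) and Theorem 4.1 prove the uniform convergence, and also $u_h^*\to u^*$. Consequently $\sup_n|D_h^n-D(t_n)|\to0$. The last assertion follows because $D$ is continuous, tends to zero, and is strictly decreasing while positive. □

*Remark.* If $g$ is $L$-Lipschitz and $u^*$ is not constant, then (4) and (14) give

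$$\frac\lambda L\log\frac{\lambda J(u^*)}\epsilon\le T_\epsilon\le\frac{2\lambda^2}\epsilon.$$

## 6. Edges and Blow-up

We now show that Theorem 3.1(c) is sharp in two respects. Our examples depend on one variable, so by uniqueness it suffices to take $d=1$. We translate $\Omega$ to $(-\frac12,\frac12)$ and take $g$ odd and nondecreasing. By uniqueness, $u(t)$ is odd.

The function $u(t)$ is also nondecreasing on $\Omega$. To see this, return to the scheme (6), and suppose that $v^n$ and $g_\delta$ are nondecreasing on $\Omega$. Our choice of mollifier ensures this for $n=0$. By symmetry, $q=(v^{n+1})'$ vanishes at $\pm\frac12$. At a negative interior minimum of $q$ we would have $q'=0$ and $q''\ge0$. Differentiating (8) there would give

$$q=\delta\big(1-\zeta^nq/[q]\big)q''+(1-\gamma)(v^n)'+\gamma g_\delta'\ge0,$$

a contradiction. Monotonicity passes to the limit, and extends up to $T^*$ as in the proof of Theorem 3.1(a).

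Put $w=1-z$. For $\lambda=1$ and $t<T^*$, we then have

$$w=\exp\Big(-\int_0^tu_x\,ds\Big),\qquad w_x=g-u,\qquad w(t,\pm\tfrac12)=1. \tag{16}$$

Wherever $g$ is absolutely continuous, this yields $(\log w)_t=w_{xx}-g'$. Degenerate equations of this type have been studied for other purposes; see for instance [11].

**Theorem 6.1.** *Let $\omega$ be a modulus. We have $T^*=\infty$ for every image with modulus $\omega$ and every $\lambda>0$ if and only if*

$$\int_0^1\frac{dr}{\omega(r)}=\infty.$$

*If the integral is finite, there is a continuous image with modulus $\omega$ such that $T^*<\infty$ for all small $\lambda$.*

**Proof:** Sufficiency is Theorem 3.1(c). Suppose that the integral is finite.

We first regularize $\omega$. Let $m(s)=\omega(s)/s$ for $s\le1$ and $m(s)=\omega(1)$ for $s\ge1$. This function is nonincreasing. Define $\ell$ by

$$\frac1{\ell(r)}=\frac12\int_1^\infty\frac{ds}{s^{3/2}m(sr)}=\frac{\sqrt r}2\int_r^\infty\frac{ds}{s^{3/2}m(s)}.$$

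The first formula shows that $\ell$ is nonincreasing and $\ell\le m$. The second shows that $\ell$ is continuous and that $\sqrt r\,\ell(r)$ is nondecreasing. By Fubini's theorem,

$$\int_0^1\frac{dr}{r\ell(r)}=\int_0^1\frac{ds}{\omega(s)}+\frac2{\omega(1)}<\infty. \tag{17}$$

Let $G(r)=\int_0^r\ell$ and $H(r)=\int_0^rG$. Then $G(r)\le2r\ell(r)$, so $G\le2\omega$ on $(0,1]$. Since $G$ is concave, $H(r)\ge rG(r)/2$.

Take $g(x)=\frac14G(|x|)\operatorname{sign}x$. It has modulus $\omega$, because $|g(x)-g(y)|\le\frac12G(|x-y|)$. After division by $\lambda$, equations (16) give

$$(\log w)_t=w_{xx}-B\,\ell(|x|),\qquad B=1/(4\lambda).$$

Let $\rho$ solve $\rho'=-\rho\,\ell(\rho)$ with $\rho(0)=\frac12$. By (17), $\rho$ reaches $0$ at a finite time $T_1$. For $t<T_1$, set

$$q=\sqrt{\rho(t)^2+x^2},\qquad W=H(q)/H(\tfrac12).$$

Then $W\ge1$ at $t=0$ and at $x=\pm\frac12$. Moreover,

$$H(\tfrac12)\,W_{xx}=\ell(q)\frac{x^2}{q^2}+G(q)\frac{\rho^2}{q^3}\le2\ell(q),\qquad(\log W)_t=-\frac{G(q)}{H(q)}\,\frac{\rho^2\ell(\rho)}q\ge-2\ell(q).$$

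The last inequality uses that $r^2\ell(r)$ is nondecreasing. Take $\lambda$ so small that $B\ge2+2/H(\frac12)$. Since $\ell(q)\le\ell(|x|)$, we get $(\log W)_t\ge W_{xx}-B\ell(|x|)$. Hence, for a.e. $t<\min\{T^*,T_1\}$,

$$\frac d{dt}\int_\Omega(\log w-\log W)^+dx\le\int_{\{w>W\}}(w-W)_{xx}\,dx\le0.$$

Indeed, $(w-W)_x$ is absolutely continuous. On each component of $\{w>W\}$, it is nonnegative at the left endpoint and nonpositive at the right one.

We conclude that $w\le W$. If $T^*>T_1$, then (4) bounds $w$ away from zero on $[0,T_1]$, whereas $W(t,0)\to0$ as $t\to T_1$. Thus $T^*\le T_1$. □

Finally we consider a straight edge. Theorem 3.1 shows that the flow blurs it at once, and that the solution remains regular for a time at least of order $\lambda^2/A^2$. For edges of high contrast this is the exact order.

**Theorem 6.2.** *Let $g=\frac A2\operatorname{sign}x_1$ on $(-\frac12,\frac12)^d$, with $A>4\lambda$. Let $c=-\int_0^\infty\log\operatorname{erf}(s)\,ds$, which is finite. Then*

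$$\frac{\lambda^2}{2400A^2}\le T^*\le\frac{16c^2\lambda^2}{(A-4\lambda)^2}.$$

**Proof:** Only the upper bound remains to be proved. On $(0,\frac12)$, equations (16) give $w_{xx}=-u_x\le0$. As $w\le1$, we have $w_t=ww_{xx}\ge w_{xx}$ there.

For $\epsilon>0$, the function $\operatorname{erf}\big(x/(2\sqrt{t+\epsilon})\big)$ solves the heat equation, and it lies below $w$ at $t=0$, at $x=0$ and at $x=\frac12$. The maximum principle gives $w\ge\operatorname{erf}\big(x/(2\sqrt t)\big)$ in the limit $\epsilon\to0$.

For $s>0$ the function $u(s)$ is Lipschitz, odd and nondecreasing. Hence $u(s,0)=0$ and

$$u(s,\tfrac12)\ge2\int_0^{1/2}u\,dx=\frac A2-2\big(1-w(s,0)\big)\ge\frac A2-2.$$

For every $t<T^*$, the first formula in (16) now yields

$$\Big(\frac A2-2\Big)t\le\int_0^tu(s,\tfrac12)\,ds=-\int_0^{1/2}\log w(t,x)\,dx\le2c\sqrt t.$$

This is the required bound. □

*Remark.* The algorithm (3) continues to converge on each grid after the time $T^*$, at which $\|z\|_\infty$ reaches $1$. We do not know whether its iterates have a unique limit as $h\to0$ beyond that time.
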